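\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}\def\P{\mathbb{P}}\def\E{\mathbb{E}}
\def\bx{\boldsymbol{x}}\def\ba{\boldsymbol{a}}\def\bb{\boldsymbol{b}}
\def\be{\boldsymbol{e}}\def\bg{\boldsymbol{g}}\def\bB{\boldsymbol{B}}
\def\bH{\boldsymbol{H}}\def\bS{\boldsymbol{S}}\def\bI{\boldsymbol{I}}
\def\bbeta{\boldsymbol{\beta}}\def\bdelta{\boldsymbol{\delta}}
\def\bgamma{\boldsymbol{\gamma}}\def\bmu{\boldsymbol{\mu}}
\def\hbbeta{\widehat{\bbeta}}\def\calK{\mathcal{K}}\def\calX{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Transfer Learning with Binary Quantile Regression:\\ Minimax Rates and the Computational Cost of Heteroscedasticity}
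\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary quantile regression lets the latent error depend on the features in an unspecified way, but its classical estimator is NP-hard to compute. We study which rates can be reached in polynomial time, with and without external sources. We assume sub-Gaussian, anti-concentrated features, one of which fixes the scale, and error densities bounded below near the quantile. All rates hold up to logarithmic factors. Suppose first that the densities are also bounded above, and that the informative sources are known and no smaller than the target. Then a polynomial-time transfer procedure attains the minimax rate for any number of sources. Next let the upper bound on the densities be any $\Lambda\in[1,\infty]$. We estimate an $s$-sparse coefficient in $\R^p$ with error $\theta$, in polynomial time, from
$s\theta^{-3}\min\{s^{1/2},(p/s)^{1/2},\Lambda^{1/3},\theta^{-1/2}\}$
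records. Without sparsity, this gives the cube-root minimax rate with no upper bound on the densities. For $s\le\sqrt p$ we prove a matching lower bound for low-degree polynomial tests, although exhaustive search needs only $s\theta^{-3}$ records. A known source coefficient within $\ell_1$ distance $d\ge\theta$ replaces $s$ by $\min\{s,d^2/\theta^2\}$ in these bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many risk studies record only whether an event occurred. Binary quantile regression \citep{manski75,manski85,kordas06} treats the event as the exceedance of a latent outcome, one conditional quantile of which is linear in the features. Unlike logistic regression, it leaves the dependence of the error on the features unspecified. This freedom has two costs. The maximum score estimator converges at a cube-root rate \citep{kim90}, which makes external data especially valuable. It is also NP-hard to compute when the dimension grows \citep{johnson78}.

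Transfer from sources whose coefficients are close to the target in $\ell_1$ norm has been analyzed for linear models \citep{li22}, generalized linear models \citep{tian23}, and quantile regression with an observed continuous outcome \citep{huang22,jin24,bai24}. These analyses rest on a convex loss. \citet{jin24} convert the quantile problem to least squares through surrogate responses, and they propose the binary latent-variable model as a direction for future work. In that model convex losses are generally inconsistent, so computation is an issue even for a single population.

For one population, \citet{mukherjee21} found the minimax rate $(s/n)^{1/3}$, up to logarithms, using exact maximization of the score. Smoothing the score \citep{horowitz92} leaves a nonconvex problem, which \citet{feng22} solve under smoothness and restricted strong convexity assumptions. In learning theory, the median version of the model is a halfspace with Tsybakov noise \citep{tsybakov04}. \citet{dkktz21} gave a polynomial-time algorithm for log-concave features. First-order methods cover some of these noise conditions \citep{zhang21,li24}. Their sample size guarantees are polynomially larger than those of exact score maximization.

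We make three contributions, under the assumptions in Section~\ref{sec:theory} and up to logarithmic factors.

First, we find the minimax rate for transfer and attain it in polynomial time. Here the error densities are bounded above and below, and the informative sources are known and no smaller than the target. The number of sources is unrestricted, and their feature distributions need not be close to one another.

Second, for a single coefficient vector we remove the upper bound on the densities. Without sparsity, the resulting algorithm has the sample size guarantee of exact score maximization, for every Tsybakov exponent. For Gaussian features it needs no prior information on the direction of the coefficient. To our knowledge, no polynomial-time method was known to achieve this.

Third, for sparsity $s\le\sqrt p$ we show that the sample size of our algorithm cannot be improved by low-degree polynomial tests. With no upper bound on the densities, our algorithm has error
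\[
\min\{s^{1/2}n^{-1/3},\ (s/n)^{2/7}\},
\]
whereas the minimax error is $(s/n)^{1/3}$. This is evidence of a computational gap caused by heteroscedasticity. It is not a proof of hardness for all algorithms.

Several ingredients are borrowed. Fusion followed by debiasing is due to \citet{li22}, and joint estimation of the contrasts appears in \citet{lizhang24} and \citet{bai24}. Mirror descent in a band around the current hyperplane, with thresholding between rounds, follows \citet{zhang20} and \citet{zhang21}. \citet{dkktz21} combine online optimization with reweightings that certify suboptimality, and they also use second moments within a band. Our matrix relaxation is that of \citet{daspremont07}, and selection by pairwise tests goes back to Le Cam and \citet{birge83}. The new device is a quadratic surrogate that has the correct sign however large the error density is. We run it over a convex set that deliberately excludes the true coefficient.

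Section~\ref{sec:model} describes the model, Section~\ref{sec:method} the procedures, and Section~\ref{sec:theory} the guarantees. Section~\ref{sec:discussion} lists open questions. The proofs are in the Appendix.

\section{Transfer Learning Setup for Binary Quantile Regression}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm and $a\wedge b=\min(a,b)$. For matrices, $\|\cdot\|_q$ is the entrywise $\ell_q$ norm and $\|\cdot\|_{\rm op}$ is the operator norm. The map $H_s$ keeps the $s$ entries of a vector that are largest in absolute value.

Fix $\tau\in(0,1)$. Population $0$ is the target, and populations $1,\ldots,K$ are the informative sources. A record $(v,\bx,y)\in\R\times\R^p\times\{0,1\}$ from population $k$ satisfies
\begin{equation}\label{eq:model}
y=I(t+\epsilon>0),\qquad t=v+\bx^\top\bbeta^{(k)},\qquad \P(\epsilon\le0\mid v,\bx)=\tau .
\end{equation}
The latent scale is not identified. As in \citet{horowitz92}, we fix it by giving one feature $v$, the anchor, the coefficient one. Corollary~\ref{cor:anchor} treats the normalization without an anchor.

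We observe $n_k\ge n_0$ records from population $k$, all independent, and put $N=\sum_{k=0}^Kn_k$ and $L=\log(3pN)$. The coefficients satisfy
\begin{equation}\label{eq:class}
\|\bbeta^{(0)}\|_0\le s,\qquad \|\bbeta^{(k)}-\bbeta^{(0)}\|_1\le d,\qquad \|\bbeta^{(k)}\|\le1\qquad(0\le k\le K),
\end{equation}
where $1\le s\le p$. Any other constant bound on the norms reduces to this one by rescaling $\bx$.

Let $z=y-(1-\tau)$, and let $F$ be the conditional distribution function of $\epsilon$. Then
\[
\eta(v,\bx):=\E(z\mid v,\bx)=F(0\mid v,\bx)-F(-t\mid v,\bx),\qquad\text{so that}\qquad \eta\, t\ge0 .
\]
The model determines the sign of $\eta$. Its magnitude is an unknown function of all the features, and it may differ across populations.

\section{Estimation Procedures}\label{sec:method}

Both procedures use mirror ascent. Take a compact convex set $\mathcal C$, a convex regularizer $R$ with Bregman divergence $\mathcal D_R$, and affine gains $G_1,G_2,\ldots$. Start at the minimizer $\omega_1$ of $R$ on $\mathcal C$ and set
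\[
\omega_{i+1}=\argmax_{\omega\in\mathcal C}\{G_i(\omega)-\mathcal D_R(\omega,\omega_i)\}.
\]
For $D,T>0$, our regularizers are
\[
\Psi_{D,T}(\ba)=\frac{L\sqrt T}{2D}\|\ba\|_{1+1/L}^2,\qquad
\Phi_{D,T}(\bB)=D\sqrt T\,\tr(\bB\log\bB-\bB).
\]
Every update below is an explicit convex program in $O(p^2)$ variables. We count real arithmetic operations and describe these programs as solved exactly. The analysis uses only feasibility and a regret bound with slack, so the exponentially small errors of the ellipsoid method do not affect it.

\subsection{Oracle Procedure with Bounded Error Densities}\label{sec:transfer}

The inputs are an accuracy $\theta\le1$ and a contrast radius $d'\in\{0,d\}$. Let $J$ be the number of levels $\vartheta\in\{1,1/2,1/4,\ldots\}$ with $\vartheta\ge\theta$. Divide population $k$ into $J+1$ folds of size $n_k'=\lfloor n_k/(J+1)\rfloor$, and let $N'$ be the total size of a fold. If $d'=0$, divide the pooled sample instead.

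\medskip\noindent{\bf Step 1 (Response surrogation):} When record $i$ is visited with current coefficient $\bb_i$ and bandwidth $h$, form
\[
u_i=v_i+\bx_i^\top\bb_i,\qquad \widetilde y_i=z_i\,I(|u_i|\le h).
\]

\noindent{\bf Step 2 (Fusion learning):} Start with the center $\ba_0=\boldsymbol 0$ and use a new fold at each level $\vartheta$. Put $h=c_1\vartheta$ for a small constant $c_1$, and $D=3\sqrt s\,\vartheta+2d'$. Maintain a shared vector and one contrast per population, subject to
\[
\|\ba-\ba_0\|_1\le D,\quad\|\ba\|\le1,\qquad \|\bdelta_k\|_1\le d',\quad\|\bdelta_k\|\le2 .
\]
For a record from population $k$, set $\bb_i=\ba+\bdelta_k$. Update $\ba$ and $\bdelta_k$ separately by mirror ascent with gradient $\widetilde y_i\bx_i$. The regularizers are $\Psi_{D,N'h}(\ba-\ba_0)$ and $\Psi_{d',n_k'h}(\bdelta_k)$; if $d'=0$, the contrasts stay at zero. Let $\bar\bb$ be the average of the $\bb_i$ over the fold. The next center is $H_s(\bar\bb)$.

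\medskip\noindent{\bf Step 3 (Debiasing):} If $d'=0$, return the last $\bar\bb$. Otherwise freeze $\ba=\bar\bb$, restart $\bdelta_0$, and pass through the remaining target fold with $h=\theta$. Return the average of the $\bb_i$ in this pass.

\subsection{Procedure for Arbitrary Heteroscedasticity}\label{sec:hetero}

Consider now one population, with coefficient $\bbeta$. The linear gain at the truth is $\widetilde y\,\bx^\top(\bbeta-\bb)=\widetilde y\,(t-u)$. Its conditional mean is negative when $t$ lies between $0$ and $u$. If the error density can be large, this small region can outweigh all the others.

Suppose instead that the current guess of $t$ has mean $u$ and a variance $\sigma^2>0$. Then
\[
t-\lambda t^2,\qquad \lambda=u/(u^2+\sigma^2),
\]
has mean zero under the guess. It also has the sign of $t$ whenever $|\lambda t|<1$. We therefore work with first and second moments of the coefficient and keep their variance away from zero.

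Let $\Lambda\in[1,\infty]$ be the density bound in Assumption~\ref{as:error} below, and define
\begin{equation}\label{eq:gamma}
\Gamma=\Gamma(\kappa,\theta)=\min\{\kappa^{1/2},\ (p/\kappa)^{1/2},\ \Lambda^{1/3},\ \theta^{-1/2}\}.
\end{equation}
One round takes $\theta\le1$, $\kappa\in[1,p]$, and a center $\bb_0$ with $\|\bbeta-\bb_0\|\le\theta$ and $\|\bbeta-\bb_0\|_1\le D:=\sqrt\kappa\,\theta$. Within the round, replace $v$ by $v+\bx^\top\bb_0$ and $\bbeta$ by $\bbeta-\bb_0$. The round uses two fresh samples of size $n$. With $C_0$ from Assumption~\ref{as:feature} and large constants $A_1\ll A_2$, put
\[
r_0=\frac1{16C_0},\qquad \rho=\frac{\theta}{A_1\sqrt L},\qquad h=\frac{\theta}{A_2\Gamma L^2},\qquad T=nh .
\]

\noindent{\bf Step 1 (Candidate generation):} If $\Gamma$ equals $\Lambda^{1/3}$ or $\theta^{-1/2}$, use the \emph{linear variant}. Run mirror ascent on $\{\|\bb\|\le\theta,\ \|\bb\|_1\le D\}$ with regularizer $\Psi_{D,T}$ and gains $G_i(\bb)=\widetilde y_i\bx_i^\top(\bb-\bb_i)$. The candidates are $\bb_1,\ldots,\bb_n$.

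Otherwise use the \emph{quadratic variant}. Define the convex sets
\begin{align*}
\calK&=\{(\bb,\bB):\ \bB\succeq\bb\bb^\top,\ \tr\bB\le\theta^2,\ \|\bb\|_1\le D,\ \|\bB\|_1\le D^2\},\\
\calK^+&=\{(\bb,\bB)\in\calK:\ \tr\bB-\|\bb\|^2\ge\rho^2\}.
\end{align*}
The set $\calK^+$ contains $(\boldsymbol0,\theta^2\bI/p)$. The truth $(\bbeta,\bbeta\bbeta^\top)$ lies in $\calK$ but not in $\calK^+$. Run mirror ascent on $\calK^+$. At the iterate $(\bb_i,\bB_i)$, set
\begin{gather}
\sigma_i^2=\bx_i^\top(\bB_i-\bb_i\bb_i^\top)\bx_i,\qquad
w_i=I(|u_i|\le h,\ \sigma_i^2\ge r_0^2\rho^2/2),\qquad
\lambda_i=\frac{u_i}{u_i^2+\sigma_i^2},\nonumber\\
G_i(\bb,\bB)=z_iw_i\big\{v_i+\bx_i^\top\bb-\lambda_i(v_i^2+2v_i\bx_i^\top\bb+\bx_i^\top\bB\bx_i)\big\},\label{eq:gain}
\end{gather}
with $G_i=0$ if $w_i=0$. By construction $G_i(\bb_i,\bB_i)=0$. The regularizer is
\[
\Psi_{D,T}(\bb)+\Phi_{D,T}(\bB/\theta^2+\bI/p)\ \text{ if }\Gamma=(p/\kappa)^{1/2},\qquad
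\Psi_{D,T}(\bb)+\Psi_{D,T}(\bB/D)\ \text{ otherwise}.
\]
Finally, let $(\widehat\bb,\widehat\bB)$ maximize $\sum_iG_i$ over the larger set $\calK$. The candidates are $\bb_1,\ldots,\bb_n$ and $\widehat\bb$.

\medskip\noindent{\bf Step 2 (Selection):} Let $r=r_0\theta/64$ and $E(\bb,\bb')=\{v+\bx^\top\bb>r,\ v+\bx^\top\bb'<-r\}$. On the second sample, compute
\[
Q(\bb,\bb')=\sum_iz_i\big\{I((v_i,\bx_i)\in E(\bb,\bb'))-I((v_i,\bx_i)\in E(\bb',\bb))\big\}.
\]
Choose a candidate $\bb$ such that $Q(\bb,\bb')>0$ for every candidate $\bb'$ with $\|\bb-\bb'\|\ge\theta/16$. If there is none, choose any candidate.

\medskip\noindent{\bf Step 3 (Recentering):} Project $\bb_0+\bb$ onto the parameter set, which is either the set of $s$-sparse vectors or an $\ell_1$ ball. Use the result as the center of the next round, with $\theta$ halved.

\section{Theoretical Analysis}\label{sec:theory}

Each population is subject to the conditions below, with common constants $C_0\ge3$, $f_0>0$ and $\Lambda\in[1,\infty]$. The procedures are tuned with these constants and with $s$ and $d$.

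\begin{assumption}[Feature distributions]\label{as:feature}
For every unit vector $\be$ and every $r>0$,
\[
\E\exp\{(\bx^\top\be)^2/C_0\}\le2,\qquad \P(|\bx^\top\be|\le r)\le C_0r .
\]
For some $\bgamma$ with $\|\bgamma\|\le C_0$, the conditional density of $v$ given $\bx$ lies between $C_0^{-1}\exp\{-C_0(v-\bx^\top\bgamma)^2\}$ and $C_0$.
\end{assumption}

\begin{assumption}[Error distributions]\label{as:error}
Almost surely, $f_0(|t|\wedge1)\le|\eta(v,\bx)|\le\Lambda|t|$.
\end{assumption}

Assumption~\ref{as:feature} holds for centered Gaussian $(v,\bx)$ whose unknown covariance has eigenvalues bounded away from $0$ and $\infty$. An intercept may be appended to $\bx$. Assumption~\ref{as:error} holds if the conditional error density is at least $f_0$ on $[-1,1]$ and at most $\Lambda$ everywhere. It requires no smoothness and no moments. When $\Lambda=\infty$ it imposes no upper bound.

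Define
\[
\xi=\Big(\frac sN\Big)^{1/3}+\min\Big\{d,\ \Big(\frac{d^2}{n_0}\Big)^{1/5},\ \Big(\frac s{n_0}\Big)^{1/3}\Big\}.
\]

\begin{theorem}[Convergence rate of the transfer estimator]\label{thm:transfer}
Suppose \eqref{eq:class} and Assumptions~\ref{as:feature}--\ref{as:error} hold, with $\Lambda<\infty$ and $n_k\ge n_0$ for all $k$. With the tuning given in the proof, the procedure of Section~\ref{sec:transfer} runs in polynomial time and satisfies
\[
\P\big(\|\hbbeta-\bbeta^{(0)}\|\le CL^C\xi\big)\ge1-1/N,
\]
where $C$ depends only on $(C_0,f_0,\Lambda)$.
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $(v,\bx)$ be standard Gaussian in every population, and let $f_0\le c\{\tau\wedge(1-\tau)\}$, where $c>0$ is a small absolute constant. For every $\Lambda\ge1$,
\[
\inf_{\hbbeta}\sup\E\|\hbbeta-\bbeta^{(0)}\|^2\ge c(\xi^2\wedge1),
\]
where the supremum is over the models satisfying \eqref{eq:class} and Assumption~\ref{as:error}.
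\end{theorem}

After projection onto the unit ball, Theorem~\ref{thm:transfer} also bounds the mean squared error, so the two theorems match. Up to logarithms, transfer helps exactly when $N\gg n_0$ and $d\ll s^{5/6}n_0^{-1/3}$. The term $(d^2/n_0)^{1/5}$ takes the place of $(d^2/n_0)^{1/4}$ in the continuous-outcome bound of \citet{jin24}. That bound also requires boundedly many informative sources and contains a covariance discrepancy factor. Neither appears here.

Our main result follows the dependence on $\Lambda$ and allows $\Lambda=\infty$. It concerns $N$ target records, possibly supplemented by a known source coefficient.

\begin{theorem}[Arbitrary heteroscedasticity]\label{thm:main}
Suppose Assumption~\ref{as:feature} holds, $\|\bbeta\|\le1$, $\|\bbeta\|_0\le s$, and $0<\theta\le1$. Let a vector $\bb_{\rm src}$ with $\|\bbeta-\bb_{\rm src}\|_1\le d$ be given, where $d\in[\theta,\infty]$. Put $\kappa=s\wedge(d/\theta)^2$. In each case below there is an estimator with $\|\hbbeta-\bbeta\|\le\theta$ with probability at least $1-1/N$.
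\begin{itemize}
\item[(a)] Assumption~\ref{as:error} holds and $N\ge CL^C\,\kappa\,\Gamma(\kappa,\theta)\,\theta^{-3}$. The estimator runs in polynomial time.
\item[(b)] Assumption~\ref{as:error} holds and $N\ge CL^C\kappa\,\theta^{-3}$. The estimator uses exhaustive search.
\item[(c)] In place of Assumption~\ref{as:error}, $\P(|\eta|\le r)\le C_0r^\nu$ for all $r>0$ and a given $\nu>0$, and $N\ge CL^Cp\,\theta^{-1-2/\nu}$. The estimator runs in polynomial time.
\end{itemize}
The constant $C$ depends only on $(C_0,f_0)$ in (a) and (b), and only on $(C_0,\nu)$ in (c).
\end{theorem}

For $s=p$ and $d=\infty$ we have $\Gamma=1$. Part (a) then attains the lower bound $(p/N)^{1/3}$ of Theorem~\ref{thm:minimax} with no upper bound on the error density. Part (c) is the general Tsybakov condition, under which the noisiest points may lie anywhere. Its sample size agrees, up to logarithms, with the bound for exact empirical risk minimization \citep{massart06}.

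\begin{corollary}[No anchor]\label{cor:anchor}
Let $t=\bx^\top\bbeta$ with $\|\bbeta\|=1$ and $\|\bbeta\|_0\le s$. Let $\bx$ be centered Gaussian, with an unknown covariance whose eigenvalues lie in $[1/C_0,C_0]$. Then the conclusions of Theorem~\ref{thm:main} hold with $\kappa=s$.
\end{corollary}

It remains to ask whether the factor $\Gamma$ is needed. We answer this in the low-degree model of computation \citep{hopkins18,kunisky19}, in which polynomials of polylogarithmic degree stand in for polynomial-time tests.

\begin{theorem}[Low-degree lower bound]\label{thm:lowdeg}
There is an absolute constant $c>0$ with the following property. Let $(v,\bx)$ be standard Gaussian, $f_0\le c\{\tau\wedge(1-\tau)\}$, and $0<\theta\le1$. Let $\kappa$ and $M$ be positive integers with
\[
\kappa\le\sqrt p,\qquad M\le c\kappa,\qquad N\le cM^{-2}\,\kappa\,\Gamma(\kappa,\theta)\,\theta^{-3}.
\]
There are a model $P_0$ with $\bbeta=\boldsymbol0$, and a mixture $P_1$ of models with $\|\bbeta\|=\theta$ and $\|\bbeta\|_0=\kappa$, all satisfying Assumption~\ref{as:error}, such that
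\[
|\E_{P_1}U-\E_{P_0}U|\le\tfrac12\{\mathrm{Var}_{P_0}(U)\}^{1/2}
\]
for every polynomial $U$ of degree at most $M$ in $\bx_1,\ldots,\bx_N$. The coefficients of $U$ may be arbitrary square-integrable functions of all the $(v_i,y_i)$.
\end{theorem}

An estimator with error below $\theta/2$ would distinguish $P_0$ from $P_1$. The alternatives lie within $\ell_1$ distance $\sqrt\kappa\,\theta$ of $\bb_{\rm src}=\boldsymbol0$, so the bound also covers the transfer setting of Theorem~\ref{thm:main}.

The power $\kappa^{3/2}$ has a simple source. The errors can cancel the linear signal outside a band of relative width $a$, but doing so creates a quadratic signal. Using the remaining linear signal takes $\kappa/(a\theta^3)$ records. Using the quadratic signal resembles sparse principal component analysis \citep{berthet13} and takes $a\kappa^2/\theta^3$ records. The two costs balance at $a=\kappa^{-1/2}$. The cancellation is possible only if $a$ is at least of order $\Lambda^{-1/3}$ and $\theta^{1/2}$, which explains the other terms of $\Gamma$.

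\section{Discussion}\label{sec:discussion}

Under our assumptions, the nonconvexity of the maximum score problem costs only logarithmic factors when the error densities are bounded or the coefficient is dense. The evidence for a polynomial cost arises when sparsity and strong heteroscedasticity occur together. A good source reduces this cost along with the statistical one, because both depend on the effective sparsity $\kappa$.

Several questions remain. We have no matching computational lower bound for $\sqrt p<\kappa\ll p$, and no reduction from a standard hard problem. With $\Lambda=\infty$, our transfer result takes the source coefficient as given and does not cover many finite sources with different coefficients. We have also treated the informative set and the tuning constants as known, kept $f_0$ fixed, and made no attempt to optimize the logarithms. The numerical performance of the procedures has not been studied.

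\appendix
\section{Proofs}

In the upper bounds, $c$ and $C$ denote positive constants with the dependence stated in the theorem being proved. An event is \emph{negligible} if its probability is at most $Ce^{-20L}$. We take unions of at most $CN^2$ negligible events. We may assume that $N$ is large, since otherwise the claims are trivial or vacuous.

\subsection{Preliminary Lemmas}

Let $\bS\succeq0$ have trace one. Assumption~\ref{as:feature} and Jensen's inequality give $\E\exp(\bx^\top\bS\bx/C_0)\le2$. Hence, outside a negligible event,
\begin{equation}\label{eq:tails}
\bx^\top\bS\bx\le CL,\qquad\|\bx\|_\infty^2\le CL .
\end{equation}
This remains true if $\bS$ depends on earlier records. Given $\bx_i$ and the past, the event $|u_i|\le h$ has probability at most $2C_0h$. By Chernoff's bound, if $nh\ge20L$, then outside a negligible event
\begin{equation}\label{eq:count}
\#\{i\le n:|u_i|\le h\}\le Cnh .
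\end{equation}

\begin{lemma}\label{lem:ball}
There is a constant $C_1\ge1$ with the following property. Let $\|\bb\|\le5$, $\|\be\|=1$, and let $\bS\succeq0$ have trace one. There is an event $\calX$, determined by $\bx$, with $\P(\calX)\ge1/2$, on which
\[
r_0\le|\bx^\top\be|\le C_1,\qquad \bx^\top\bS\bx\ge r_0^2/2,
\]
and the conditional density of $v+\bx^\top\bb$ is at least $c$ on $[-2C_1,2C_1]$.
\end{lemma}

\begin{proof}
Write $\bS=\sum_js_j\be_j\be_j^\top$ in its eigenbasis. The variable $\sum_js_jI(|\bx^\top\be_j|\le r_0)$ has mean at most $1/16$. So it is at most $1/2$ with probability at least $7/8$, and in that case $\bx^\top\bS\bx\ge r_0^2/2$. Also $\P(|\bx^\top\be|\le r_0)\le1/16$. For large $C_1$, each of $|\bx^\top\be|$ and $|\bx^\top(\bb+\bgamma)|$ exceeds $C_1$ with probability at most $1/8$. Let $\calX$ exclude these four exceptional events. The density bound then follows from Assumption~\ref{as:feature}.
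\end{proof}

The next lemma is the standard regret bound. Its matrix part follows \citet{tsuda05}.

\begin{lemma}\label{lem:regret}
Suppose the variable of mirror ascent consists of one or two blocks, the regularizer is a sum over the blocks, and each block is of one of the following types.
\begin{itemize}
\item[(i)] A vector of dimension at most $p^2$ and $\ell_1$ norm at most $D$, with regularizer $\Psi_{D,T}$ and gradients satisfying $\sum_i\|\bg_i\|_\infty^2\le CLT$.
\item[(ii)] A matrix $\bar\bB\succeq\bI/p$ of trace at most $2$, with regularizer $\Phi_{D,T}$ and gradients satisfying $\|\bH_i\|_{\rm op}\le D\sqrt T$ and $\sum_i\tr(\bar\bB_i\bH_i^2)\le CD^2T$.
\end{itemize}
Then $\sum_i\{G_i(\omega)-G_i(\omega_i)\}\le C'LD\sqrt T$ for every $\omega\in\mathcal C$.
\end{lemma}

\begin{proof}
The optimality of $\omega_{i+1}$ gives
\[
G_i(\omega)-G_i(\omega_i)\le\mathcal D_R(\omega,\omega_i)-\mathcal D_R(\omega,\omega_{i+1})
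+\sup_{\omega'}\{G_i(\omega')-G_i(\omega_i)-\mathcal D_R(\omega',\omega_i)\}.
\]
The first two terms telescope to at most $\max_{\mathcal C}R-\min_{\mathcal C}R\le CLD\sqrt T$. In the supremum we drop the constraints and treat the blocks separately.

In case (i), $\Psi_{D,T}$ is $(\sqrt T/D)$-strongly convex for $\|\cdot\|_{1+1/L}$. The supremum is therefore at most $D\|\bg_i\|_{L+1}^2/(2\sqrt T)\le CD\|\bg_i\|_\infty^2/\sqrt T$.

In case (ii), put $\mu=1/(D\sqrt T)$. The supremum equals
\[
\mu^{-1}\tr\{\exp(\log\bar\bB_i+\mu\bH_i)-\bar\bB_i-\mu\bar\bB_i\bH_i\}.
\]
By the Golden--Thompson inequality and $e^x\le1+x+x^2$ on $[-1,1]$, this is at most $\mu\tr(\bar\bB_i\bH_i^2)$. Summing over $i$ completes the proof.
\end{proof}

Write $\E_i$ for expectation given the records before record $i$.

\begin{lemma}\label{lem:mart}
Let $X_i$ be adapted, with $|X_i|\le\varepsilon_iI(|u_i|\le h)\{1+(\bx_i^\top\be_i)^2/C_0\}$, where $\varepsilon_i$ and the unit vectors $\be_i$ are predictable. If $\mu>0$ is fixed and $\mu\varepsilon_i\le1/2$ for all $i$, then outside a negligible event
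\[
\sum_iX_i\ge\sum_i\E_iX_i-C\mu h\sum_i\varepsilon_i^2-20L/\mu .
\]
\end{lemma}

\begin{proof}
Integrating first over $v_i$ gives $\E_i(X_i^2e^{\mu|X_i|})\le Ch\varepsilon_i^2$. Hence $\E_ie^{-\mu X_i}\le\exp(-\mu\E_iX_i+C\mu^2h\varepsilon_i^2)$. Apply Markov's inequality to the resulting supermartingale.
\end{proof}

\begin{lemma}\label{lem:linear}
Suppose Assumptions~\ref{as:feature}--\ref{as:error} hold. Let $\|\bb\|\le5$, $h\le1$, $\varepsilon=\|\bbeta-\bb\|$, and let $\widetilde y$ be the surrogate formed at $\bb$. Then, with constants not depending on $\Lambda$,
\begin{equation}\label{eq:lin1}
\E\{\widetilde y\,\bx^\top(\bbeta-\bb)\}\ge ch\varepsilon^2I(\varepsilon\ge2h/r_0)-Ch^2(\Lambda h\wedge1)\{(h/\varepsilon)\wedge1\}.
\end{equation}
If $\Lambda<\infty$ and $\|\bb^*\|\le5$, then, with constants depending on $\Lambda$,
\begin{equation}\label{eq:lin2}
\E\{\widetilde y\,\bx^\top(\bb^*-\bb)\}\ge ch\|\bb-\bb^*\|^2-Ch(h^2+\|\bb^*-\bbeta\|^2).
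\end{equation}
\end{lemma}

\begin{proof}
Let $u=v+\bx^\top\bb$. The left side of \eqref{eq:lin1} is $\E\{\eta\,(t-u)I(|u|\le h)\}$. The integrand can be negative only if $t$ and $t-u$ have opposite signs, and then $|t|+|t-u|=|u|\le h$. This event has probability at most $Ch\{(h/\varepsilon)\wedge1\}$, because $t-u=\bx^\top(\bbeta-\bb)$. On it, the integrand is at least $-h(\Lambda h\wedge1)$.

If $\varepsilon\ge2h/r_0$, apply Lemma~\ref{lem:ball} with $\be=(\bbeta-\bb)/\varepsilon$. The event $\calX\cap\{|u|\le h\}$ has probability at least $ch$. On it, $t$ and $t-u$ have the same sign and are at least $r_0\varepsilon/2$ in absolute value. The integrand is then at least $c\varepsilon^2$, which proves \eqref{eq:lin1}.

For $\Lambda<\infty$, the right side of \eqref{eq:lin1} is at least $ch\varepsilon^2-Ch^3$. In the band we have $|\eta|\le\Lambda(h+|t-u|)$, so
\[
|\E\{\widetilde y\,\bx^\top(\bb^*-\bbeta)\}|\le Ch(h+\varepsilon)\|\bb^*-\bbeta\|.
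\]
Young's inequality and $\varepsilon^2\ge\|\bb-\bb^*\|^2/2-\|\bb^*-\bbeta\|^2$ now give \eqref{eq:lin2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

The tuning depends on which term attains the minimum in $\xi$.
\begin{itemize}
\item If it is $d$, take $d'=0$.
\item If it is $(s/n_0)^{1/3}$, discard the sources and take $d'=0$. This is the previous case with $K=0$ and $d=0$, keeping the same $L$.
\item Otherwise take $d'=d$. In this case $d\ge n_0^{-1/3}$.
\end{itemize}
Put $\theta=CL^C\xi$. If $\theta>1$, return zero. Otherwise $J\le CL$. By enlarging $C$, we can make $N'\theta^3/s$ exceed any fixed multiple of a power of $L$. When $d'>0$, the same holds for $n_0'\theta^5/d^2$ and $n_0'\theta^3$. When $d'=0$, it holds for $\theta/d$.

Consider the fusion pass at level $\vartheta$, and suppose that $\|\ba_0-\bbeta^{(0)}\|_1\le D$. This is true at the first level. For a record from population $k$, let $\bb_i^*=\bbeta^{(k)}$ if $d'>0$, and $\bb_i^*=\bbeta^{(0)}$ if $d'=0$. In both cases $\bb_i^*$ is the feasible shared vector $\bbeta^{(0)}$ plus a fixed feasible contrast. Its distance from $\bbeta^{(k)}$ is at most $\zeta:=d-d'$.

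Let $X_i=\widetilde y_i\bx_i^\top(\bb_i^*-\bb_i)$. Use \eqref{eq:tails} and \eqref{eq:count}, and apply Lemma~\ref{lem:regret} to the shared vector and to each contrast. This gives
\[
\sum_iX_i\le CL\Big(D\sqrt{N'h}+d'\sum_k\sqrt{n_k'h}\Big).
\]
For a lower bound, combine \eqref{eq:lin2} with Lemma~\ref{lem:mart}, taking $\varepsilon_i=C\|\bb_i-\bb_i^*\|$ and $\mu$ a small constant:
\[
\sum_iX_i\ge ch\sum_i\|\bb_i-\bb_i^*\|^2-CN'h(h^2+\zeta^2)-CL .
\]
Since $n_k'\ge n_0'$, we have $\sum_k\sqrt{n_k'}\le N'/\sqrt{n_0'}$. Thus, outside the exceptional events,
\begin{equation}\label{eq:pass}
\frac1{N'}\sum_i\|\bb_i-\bb_i^*\|^2\le C\Big(h^2+\zeta^2+\frac{LD}{\sqrt{N'h}}+\frac{Ld'}{\sqrt{n_0'h}}+\frac L{N'h}\Big),
\end{equation}
where the fourth term is absent if $d'=0$. With $c_1$ small and our choice of $\theta$, the right side is at most $\vartheta^2/4$.

Let $\bar\bb^*$ be the average of the $\bb_i^*$. Then $\|\bar\bb-\bar\bb^*\|\le\vartheta/2$ and $\|\bar\bb^*-\bbeta^{(0)}\|_1\le d'$. Let $S$ be the union of the supports of $H_s(\bar\bb)$ and $\bbeta^{(0)}$. The vector $H_s(\bar\bb)$ is a best $s$-term approximation of $\bar\bb_S$, so
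\[
\|H_s(\bar\bb)-\bbeta^{(0)}\|_1\le2\|\bar\bb_S-\bbeta^{(0)}\|_1\le\sqrt{2s}\,\vartheta+2d'\le3\sqrt s\,(\vartheta/2)+2d'.
\]
This is the hypothesis needed at the next level. After the last level, $\|\bar\bb-\bar\bb^*\|\le\theta$. If $d'=0$, then $\bar\bb^*=\bbeta^{(0)}$ and the proof is complete.

If $d'>0$, compare the debiasing pass with the feasible contrast $\bbeta^{(0)}-\bar\bb^*$. The corresponding coefficient $\bb^*=\bar\bb+\bbeta^{(0)}-\bar\bb^*$ is within $\theta$ of $\bbeta^{(0)}$ and depends only on earlier folds. The argument for \eqref{eq:pass} applies with $D=0$, $N'=n_0'$ and $h=\zeta=\theta$. Its right side is then at most $C\theta^2$. Hence $\|\hbbeta-\bbeta^{(0)}\|\le C\theta$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:anchor}}

We first analyze one round of Section~\ref{sec:hetero}, with inputs $(\bb_0,\theta,\kappa)$. Under Assumption~\ref{as:error}, put $m=\theta$. In case (c), put $m=\theta^{1/\nu}$, $\kappa=p$ and $\Gamma=1$, and use the quadratic variant with the regularizer containing $\Phi$. We assume
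\begin{equation}\label{eq:round}
n\theta m^2\ge CL^C\kappa\Gamma .
\end{equation}
Thus $Tm^2/\kappa$ can be made larger than any fixed multiple of a power of $L$. In particular, $hm\ge1/n$.

We use the following consequence of the margin conditions. If an event $E$ has probability at least $\pi$, and $|t|\ge\ell$ on $E$ for some $\ell\le1$, then
\begin{equation}\label{eq:margin}
\E(|\eta|I_E)\ge f_0\pi\ell\ \text{ under Assumption~\ref{as:error}},\qquad
\E(|\eta|I_E)\ge c\pi^{1+1/\nu}\ \text{ in case (c)}.
\end{equation}
For the second bound, note that $|\eta|\le\{\pi/(2C_0)\}^{1/\nu}$ has probability at most $\pi/2$.

We show that the following statements hold outside a union of negligible events.
\begin{itemize}
\item[(i)] The total gain $G=\sum_iG_i$ is at most $\mathcal R:=CL\theta\sqrt{\kappa T}$ on the set over which mirror ascent is run.
\item[(ii)] If $\|\bb_i-\bbeta\|>\rho$ for all $i$, then $G$ exceeds $2\mathcal R$ at the truth.
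\item[(iii)] Some candidate is within $2\rho$ of $\bbeta$.
\item[(iv)] The selected candidate is within $\theta/8$ of $\bbeta$.
\end{itemize}
In the original coordinates all iterates have norm at most $3$, so Lemmas~\ref{lem:ball} and~\ref{lem:linear} apply.

\medskip\noindent\emph{Proof of (i).} Each $G_i$ vanishes at the $i$th iterate, so it suffices to check the hypotheses of Lemma~\ref{lem:regret}. For the linear variant they follow from \eqref{eq:tails} and \eqref{eq:count}. In the quadratic variant, $w_i=1$ implies
\begin{equation}\label{eq:lambda}
|\lambda_i|\le\frac{2h}{r_0^2\rho^2}=\frac{c_2}{\Gamma L\theta},\qquad c_2=\frac{2A_1^2}{r_0^2A_2},
\end{equation}
and $c_2$ is as small as we wish. By \eqref{eq:tails}, it also implies $|v_i|\le h+|\bx_i^\top\bb_i|\le C\theta\sqrt L$. The gradient in $\bb$ is $z_iw_i(1-2\lambda_iv_i)\bx_i$, so its sup norm is at most $Cw_i\sqrt L$.

If $\Gamma=\sqrt\kappa$, the gradient in the block $\bB/D$ is $-Dz_iw_i\lambda_i\bx_i\bx_i^\top$. Since $D=\Gamma\theta$, its sup norm is at most $Cw_i$.

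If $\Gamma=\sqrt{p/\kappa}$, the gradient in $\bar\bB=\bB/\theta^2+\bI/p$ is $\bH_i=-\theta^2z_iw_i\lambda_i\bx_i\bx_i^\top$. By \eqref{eq:tails}, $\|\bx_i\|^2\le CpL$ and $\bx_i^\top\bar\bB_i\bx_i\le CL$. Therefore
\[
\tr(\bar\bB_i\bH_i^2)\le Cw_i\theta^2p/\Gamma^2=Cw_iD^2,\qquad
\|\bH_i\|_{\rm op}\le C\theta p/\Gamma=CD\sqrt p .
\]
We have $p=\kappa\Gamma^2\le\kappa/m^2$, because $\Gamma\le\theta^{-1/2}$ under Assumption~\ref{as:error} and $\Gamma=1$ in case (c). So \eqref{eq:round} gives $CD\sqrt p\le D\sqrt T$. Together with \eqref{eq:count}, these bounds verify the hypotheses.

\medskip\noindent\emph{Proof of (ii).} Let $X_i$ be the value of $G_i$ at the truth. We claim that
\begin{equation}\label{eq:drift}
\E_iX_i\ge cL^{-C}h\theta m\qquad\text{whenever }\|\bb_i-\bbeta\|>\rho .
\end{equation}

In the linear variant, use \eqref{eq:lin1}, noting that $\rho\ge2h/r_0$. The ratio of the negative term to the positive term is at most $Ch^2(\Lambda h\wedge1)/\rho^3$. This is at most $C(A_1/A_2)^3$ if $\Gamma=\Lambda^{1/3}$, and at most $CA_1^3/A_2^2$ if $\Gamma=\theta^{-1/2}$. For large $A_2$ we get $\E_iX_i\ge ch\rho^2$.

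In the quadratic variant, \eqref{eq:gain} gives
\[
X_i=z_iw_it_i(1-\lambda_it_i),\qquad \E_iX_i=\E_i\{w_i|\eta_i|\,|t_i|(1-\lambda_it_i)\}.
\]
When $w_i=1$, we have $|t_i|\le h+|\bx_i^\top(\bbeta-\bb_i)|$. By \eqref{eq:tails} and \eqref{eq:lambda}, the integrand is nonnegative outside a negligible event. By Cauchy--Schwarz, that event contributes at least $-C\theta e^{-10L}$.

Now apply Lemma~\ref{lem:ball} with $\be$ proportional to $\bbeta-\bb_i$ and $\bS$ proportional to $\bB_i-\bb_i\bb_i^\top$. The latter matrix has trace at least $\rho^2$, since the iterate lies in $\calK^+$. The event $\calX\cap\{|u_i|\le h\}$ has probability at least $ch$. On it,
\[
w_i=1,\qquad r_0\rho/2\le|t_i|\le C\theta,\qquad 1-\lambda_it_i\ge1/2 .
\]
By \eqref{eq:margin}, this event contributes at least $cL^{-C}h\theta m$. Since $hm\ge1/n$, this dominates the negative contribution and proves \eqref{eq:drift}.

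In both variants, Lemma~\ref{lem:mart} applies with $\varepsilon_i=C\theta$; in the quadratic variant this uses $w_i|\lambda_i|\le1/\theta$. Take $\mu=\theta^{-1}\sqrt{L/T}$. We obtain $\sum_iX_i\ge\sum_i\E_iX_i-C\theta\sqrt{LT}$. If every iterate is farther than $\rho$ from $\bbeta$, then
\[
\sum_iX_i\ge cL^{-C}T\theta m-C\theta\sqrt{LT}>2\mathcal R,
\]
where the last inequality follows from \eqref{eq:round}.

\medskip\noindent\emph{Proof of (iii).} Suppose that no iterate is within $\rho$ of $\bbeta$. In the linear variant $\bbeta$ is feasible, so (i) and (ii) contradict each other.

In the quadratic variant, (ii) gives $G(\widehat\bb,\widehat\bB)\ge G(\bbeta,\bbeta\bbeta^\top)>2\mathcal R$. The midpoint of these two points lies in $\calK$. Since $G$ is affine, it exceeds $\mathcal R$ there. By (i), the midpoint is not in $\calK^+$. This means that
\[
\rho^2>\tr\frac{\widehat\bB+\bbeta\bbeta^\top}2-\Big\|\frac{\widehat\bb+\bbeta}2\Big\|^2
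=\frac{\tr\widehat\bB-\|\widehat\bb\|^2}2+\frac{\|\widehat\bb-\bbeta\|^2}4\ge\frac{\|\widehat\bb-\bbeta\|^2}4 .
\]

\medskip\noindent\emph{Proof of (iv).} Condition on the candidates, all of which have norm at most $\theta$. Let $\|\bb-\bbeta\|\le2\rho$ and $\|\bb'-\bb\|\ge\theta/16$, and put $E=E(\bb,\bb')\cup E(\bb',\bb)$. Given $\bx$, the event $E$ requires $v+\bx^\top\bb$ to lie in an interval of length $(|\bx^\top(\bb-\bb')|-2r)_+$, located between $0$ and $\bx^\top(\bb-\bb')$. Lemma~\ref{lem:ball} and Assumption~\ref{as:feature} give $c\theta\le\P(E)\le C\theta$.

For large $A_1$, the event $|\bx^\top(\bb-\bbeta)|>r/2$ is negligible. Outside it, $t>r/2$ on $E(\bb,\bb')$ and $t<-r/2$ on $E(\bb',\bb)$. By \eqref{eq:margin}, each summand of $Q(\bb,\bb')$ has mean at least $c\theta m$. It is bounded by one and has variance at most $C\theta$. Bernstein's inequality gives
\begin{equation}\label{eq:test}
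\P\{Q(\bb,\bb')\le0\}\le\exp(-cn\theta m^2).
\end{equation}
By a union bound over $\bb'$, the candidate $\bb$ qualifies in Step 2. Since $Q$ is antisymmetric, every qualifying candidate is within $\theta/16$ of $\bb$. As $2\rho\le\theta/16$, statement (iv) follows.

\medskip\noindent\emph{Completion of the proof.} We return to the $\theta$ and $\kappa$ of the theorem. Let $\Theta$ be the set of $s$-sparse vectors if $\kappa=s$. Otherwise let $\Theta$ be the $\ell_1$ ball of radius $d$ around $\bb_{\rm src}$. Start from the projection of $\boldsymbol0$ onto $\Theta$, which is within distance one of $\bbeta$.

Run rounds at the levels $\vartheta=1,1/2,\ldots$ with $\vartheta\ge\theta$. Use $\kappa'=4\kappa\wedge p$ in each, or $\kappa'=p$ in case (c). If $\bb_0\in\Theta$ and $\|\bb_0-\bbeta\|\le\vartheta$, then $\|\bb_0-\bbeta\|_1\le\sqrt{\kappa'}\vartheta$, so the inputs are valid. Projection onto $\Theta$ at most doubles the error. By (iv), the next center is within $\vartheta/4$ of $\bbeta$, and the last center is within $\theta$.

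There are at most $CL$ rounds, and $\kappa'\Gamma(\kappa',\vartheta)\le8\kappa\Gamma(\kappa,\theta)$. The sample sizes in (a) and (c) therefore give \eqref{eq:round} in every round. Each round solves at most $n+2$ convex programs and makes $O(n^2)$ comparisons. This proves (a) and (c).

For (b), replace the candidates by a Euclidean $\rho$-net of the $\ell_1$ ball of radius $D$, projected onto the Euclidean ball of radius $\vartheta$. By Maurey's lemma, the logarithm of its size can be taken at most $\lceil D^2/\rho^2\rceil\log(2p+1)\le C\kappa L^2$. The union bound over \eqref{eq:test} then proves (iv) when $n\vartheta^3\ge C\kappa L^2$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:anchor}]
Let $\bmu=\E(z\bx)$. Then $\|\bmu\|\le C$, and $\bmu^\top\bbeta=\E(|\eta||t|)\ge c$ by \eqref{eq:margin}. The average $\widehat\bmu$ of $z_i\bx_i$ over half of the records satisfies $\|\widehat\bmu-\bmu\|_\infty\le C\sqrt{L/N}$ outside a negligible event.

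Let $\bg=H_{s'}(\widehat\bmu)$, where $s'=\lceil As\rceil\wedge p$ and $A$ is a large constant. Since $N\ge CAsL$, we have $\|\bg\|\le C$, and hence $\|\widehat\bmu-\bg\|_\infty\le C/\sqrt{As}$. Using $\|\bbeta\|_1\le\sqrt s$, we obtain
\[
\bg^\top\bbeta\ge c-C\sqrt{sL/N}-C/\sqrt A\ge c/2 .
\]
Apply an orthogonal map that acts only on the support of $\bg$ and sends $\bg/\|\bg\|$ to a coordinate vector. Take that coordinate as the anchor. Its coefficient lies in $[c',1]$, and the new coefficient vector has at most $s+s'$ nonzero entries.

Divide the latent equation by the anchor coefficient, and multiply the other features by $1/c'$. This gives model \eqref{eq:model} with a coefficient of norm at most one. The assumptions hold with new constants and the same $\Lambda$. Apply Theorem~\ref{thm:main} to the other half of the records, with accuracy a small multiple of $\theta$. Then undo the transformation and normalize.
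\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

From here on the constants are absolute, and $\tau_*=\tau\wedge(1-\tau)$. Any function $\eta$ with
\begin{equation}\label{eq:valid}
f_0(|t|\wedge1)\le\eta\sgn(t)\le\Lambda|t|\wedge(\tau_*/2)
\end{equation}
arises from an error density that is at least $f_0$ on $[-1,1]$ and at most $\Lambda$. For $t>0$, spread mass $\eta$ uniformly on $[-(t\wedge1),0]$, mass $\tau-\eta$ on $[-t-1,-t]$, and mass $1-\tau$ on $[0,1]$. The case $t<0$ is symmetric.

Let $\bbeta=\theta\be$ with $\|\be\|=1$ and $\theta\le1$. Put $W=\bx^\top\be$ and $\alpha=v/\theta$, so that $t=\theta(\alpha+W)$. Let $\varphi$ be the projection of $\R$ onto $[-1,1]$, and define
\[
\eta_\circ(v,W)=\begin{cases}4f_0\varphi(v),&|W|\le|\alpha|/2,\\ 4f_0\varphi(t),&|W|>|\alpha|/2.\end{cases}
\]
In the first case $t/v\in[1/2,3/2]$. Hence $f_0(|t|\wedge1)\le\eta_\circ\sgn(t)\le8f_0(|t|\wedge1)$, and \eqref{eq:valid} holds.

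The difference $\Delta=\eta_\circ-4f_0\varphi(v)$ satisfies $\Delta W\ge0$ and $|\Delta|\le4f_0\theta|W|I(|W|>|\alpha|/2)$. The density of $\alpha$ is at most $\theta$, so
\begin{equation}\label{eq:delta}
\E(\Delta^2\mid v)\le Cf_0^2\theta^2e^{-\alpha^2/16},\qquad \E\Delta^2\le Cf_0^2\theta^3 .
\end{equation}
Take as reference the model with $\bbeta=\boldsymbol0$ and $\eta=4f_0\varphi(v)$. The Kullback--Leibler divergence of one record from the reference is at most $C\E\Delta^2/\tau_*\le C\theta^3$.

Let the first $\kappa$ entries of $\be$ be independent signs divided by $\sqrt\kappa$, and let the rest be zero. Suppose that $n$ records follow $\eta_\circ$ and the others follow the reference. The mutual information between $\be$ and the data is at most $Cn\theta^3$. Let $\pi_j$ be the probability that $\hbbeta$ gets the $j$th sign wrong. Independence of the signs and Fano's inequality give
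\[
\sum_{j\le\kappa}2(1/2-\pi_j)^2\le Cn\theta^3 .
\]
If $n\theta^3\le c\kappa$, the $\pi_j$ average at least $1/4$, and the mean squared error is at least $\theta^2/4$.

We use this twice. First, let all populations follow $\eta_\circ$, with $\kappa=s$ and $\theta=c\{(s/N)^{1/3}\wedge1\}$. Second, if $d>0$, let only the target follow $\eta_\circ$, with
\[
\theta=c\min\{1,\ d,\ (d^2/n_0)^{1/5},\ (s/n_0)^{1/3}\},\qquad \kappa=s\wedge\lfloor d^2/\theta^2\rfloor .
\]
In the second case $\|\bbeta\|_1=\sqrt\kappa\,\theta\le d$. In both cases \eqref{eq:class} holds and $n\theta^3/\kappa$ is small. The larger of the two bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lowdeg}}

We modify $\eta_\circ$ so that it is uncorrelated with $W$ outside a narrow band. We then bound the low-degree norm by the usual Hermite calculation \citep{kunisky19,damian24}.

Put $a=1/\Gamma\le1$ and $\bar\alpha=|\alpha|\wedge1$. For $\alpha\ge a$, let $I_\alpha=I(-\bar\alpha/2\le W\le0)$ and
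\[
\eta_1=\eta_\circ+\psi(v)I_\alpha,\qquad \psi(v)=\frac{\E(\Delta W\mid v)}{|\E(WI_\alpha\mid v)|}.
\]
For $0\le\alpha<a$, let $\eta_1=\eta_\circ$. Extend by $\eta_1(-v,-W)=-\eta_1(v,W)$. By construction, $\E(\eta_1W\mid v)=0$ when $|\alpha|\ge a$.

We first check that this is a valid model. By \eqref{eq:delta},
\begin{equation}\label{eq:psi}
0\le\psi(v)\le Cf_0\theta e^{-\alpha^2/32}/\bar\alpha^2\le Cf_0(1\wedge\Lambda v).
\end{equation}
The last step uses $\bar\alpha^2\ge a^2\ge\theta$ and $\bar\alpha^3\ge a^3\ge1/\Lambda$. Where $I_\alpha=1$ we have $t\ge v/2>0$. Since $f_0\le c\tau_*$, it follows that $\eta_1$ satisfies \eqref{eq:valid}.

Let $P_0$ have $\bbeta=\boldsymbol0$ and $\eta_0(v)=\E(\eta_1\mid v)$. For $v>0$, the average of $\eta_\circ(v,W)$ and $\eta_\circ(v,-W)$ lies in $[0,4f_0\varphi(v)]$. It is at least $2f_0\varphi(v)$ when $|W|\le1$, which has probability above $1/2$. Together with \eqref{eq:psi}, this shows that $\eta_0$ satisfies \eqref{eq:valid} with $t=v$.

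Under $P_1$, draw $\be$ uniformly from the $\kappa$-sparse vectors with nonzero entries $\pm\kappa^{-1/2}$. Then draw all $N$ records from $\eta_1$.

Let $q=1-\tau+\eta_0(v)$, so that $q(1-q)\ge\tau_*/4$. Given $\be$, the likelihood ratio of one record is
\[
1+\frac{y-q}{q(1-q)}\sum_{j\ge1}c_j(v)h_j(\bx^\top\be),\qquad c_j(v)=\E\{\eta_1h_j(W)\mid v\},
\]
where the $h_j$ are the orthonormal Hermite polynomials. Put $\omega_j=\E[c_j(v)^2/\{q(1-q)\}]$.

The coefficient $c_1$ vanishes for $|\alpha|\ge a$, so \eqref{eq:delta} gives $\omega_1\le C\theta^3a$. Cram\'er's inequality states that $|h_j(x)|\le Ce^{x^2/4}$ for all $j$. With \eqref{eq:psi}, it shows that the added term contributes at most $Cf_0\theta e^{-\alpha^2/32}/\bar\alpha$ to $|c_j(v)|$. Therefore
\[
\omega_1\le C\theta^3/\Gamma,\qquad
\omega_j\le C\theta^3\Big(1+\int_a^\infty\frac{e^{-\alpha^2/16}}{\bar\alpha^2}\,d\alpha\Big)\le C\theta^3\Gamma\quad(j\ge2).
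\]

Under $P_0$, the $\bx_i$ are standard Gaussian and independent of all the $(v_i,y_i)$. Let $V$ be the squared $L^2(P_0)$ norm of the projection of $dP_1/dP_0-1$ onto the polynomials in the theorem. Since $\E\{h_j(\bx^\top\be)h_j(\bx^\top\be')\}=(\be^\top\be')^j$,
\[
V=\sum_{l=1}^MF_l\,\E(\be^\top\be')^l .
\]
Here $\be'$ is an independent copy of $\be$, and $F_l\ge0$ is the coefficient of $\zeta^l$ in $(1+\sum_j\omega_j\zeta^j)^N$.

Take $\zeta=100M/\kappa\le1/2$. By the assumption on $N$ and $\Gamma^2\le\kappa$,
\[
N\sum_{j\ge1}\omega_j\zeta^j\le CN\theta^3(\zeta/\Gamma+\Gamma\zeta^2)\le Cc\,(1/M+\Gamma^2/\kappa)\le1
\]
when $c$ is small. Hence $F_l\le e\,\zeta^{-l}$.

Let $O$ be the size of the intersection of the supports of $\be$ and $\be'$, so that $|\be^\top\be'|\le O/\kappa$. The variable $O$ is hypergeometric, and its moment generating function is at most that of the corresponding binomial. Thus $\E e^O\le\exp\{(e-1)\kappa^2/p\}\le e^2$. It follows that $\E O^l\le e^2\,l!\le e^2M^l$ for $l\le M$, and
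\[
V\le e^3\sum_{l\ge1}100^{-l}<1/4 .
\]
By Cauchy--Schwarz, $|\E_{P_1}U-\E_{P_0}U|^2\le V\,\mathrm{Var}_{P_0}(U)$, which proves the theorem. \qed

\end{document}
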